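# Recovering the Mercedes-Benz Frame with the Binomial Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the three vectors of the Mercedes-Benz frame are robust eigenvectors of $v_1^{\otimes d}+v_2^{\otimes d}+v_3^{\otimes d}$ for every $d\ge 5$. One inequality, read off from the binomial theorem, treats both parities of $d$ and also gives the full regions of convergence for even $d$. The proof uses no derivatives and no outside results. In a separate section we shorten the known classification of the robust eigenvectors of the analogous tensor in $\mathbb R^n$, for $n\ge2$, $d\ge3$ and $n+d\ge7$.

## 1 Introduction

Unit vectors $v_1,\dots,v_r\in\mathbb R^n$ determine a *symmetric tensor* $T=\sum_i v_i^{\otimes d}$ of *order* $d$. Contracting it with $d-1$ copies of a vector $x$ gives

$$F(x)=T\cdot x^{d-1}=\sum_{i=1}^r\langle x,v_i\rangle^{d-1}v_i .$$

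A nonzero $x\in\mathbb R^n$ is an *eigenvector* of $T$ if $F(x)=\lambda x$ for some scalar $\lambda$. The *tensor power method* iterates the map

$$\varphi(x)=\frac{F(x)}{\|F(x)\|},$$

with $\varphi(x)=0$ when $F(x)=0$. An eigenvector $v$ is *robust* if the iterates converge to $v$ from every point of some ball around $v$. Such a $v$ is a unit vector with $\varphi(v)=v$, so its eigenvalue is positive.

When the $v_i$ are orthonormal and $d\ge3$, they are robust eigenvectors, and the power method can be used to decompose $T$ [1]. The first case to consider with more vectors than dimensions is the following.

**Definition 1.1.** A *Mercedes-Benz frame* in $\mathbb R^2$ consists of three unit vectors $v_1,v_2,v_3$ with pairwise inner products $-\frac12$. Their sum is zero.

**Example 1.2.** One may take $v_1=(0,1)$, $v_2=(\frac{\sqrt3}2,-\frac12)$ and $v_3=(-\frac{\sqrt3}2,-\frac12)$.

The main theorem of [3] states that these vectors are robust whenever $d\ge5$. Its proof reduces the iteration to a recurrence in one variable. For even $d$, a chain of factorizations then gives convergence on a whole sector. For odd $d$, the case $d=5$ is read from a graph and extended by monotonicity in $d$.

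Muller, Robeva and Usevich [5, Theorem 4.5] prove robustness, also in higher dimensions, by computing the Jacobian of $\varphi$, bounding its spectral radius, and applying the spectral criterion for attracting fixed points. Wang, Geng and Zhang [7] compute that spectrum exactly, which gives the shortest earlier proof we know. This argument is local, and the sectors for even $d$ receive a separate proof in [5, Theorem 4.6]. Czapliński, Raasch and Steinberg [2] exclude other robust eigenvectors in the plane by listing all eigenvectors and examining the Jacobian at each.

We keep the recurrence of [3], which we rederive, and replace its analysis. The observation is that its multiplier depends on just two sums, $P$ and $S$, and that the binomial theorem gives $P+4S\le1$. This one inequality takes the place of both the Jacobian argument and the separate sector argument.

In Section 2, we prove the theorem together with the sectors for even $d$. We then read off that there are no other robust eigenvectors up to sign, and find the largest arc of convergence around $v_i$ for odd $d$. In Section 3, which is not needed for the planar theorem, we give a short proof of the classification in $\mathbb R^n$ for $n\ge2$, $d\ge3$ and $n+d\ge7$.

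## 2 The frame in the plane

### 2.1 The power iteration

Let $T=v_1^{\otimes d}+v_2^{\otimes d}+v_3^{\otimes d}$ for a Mercedes-Benz frame in $\mathbb R^2$. Throughout the article we write

$$m=d-1,\qquad \sigma=(-1)^d.$$

Since $F$ is homogeneous of degree $m$, rescaling an iterate by a positive number does not change the later directions. Also, $F$ is an odd map when $d$ is even, and an even map when $d$ is odd.

### 2.2 Proof of convergence

**Theorem 2.1.** *For every $d\ge5$, each of $v_1,v_2,v_3$ is a robust eigenvector of $T$. If in addition $d$ is even and $v\in\{\pm v_1,\pm v_2,\pm v_3\}$, the power method converges to $v$ from every nonzero vector at an angle less than $30^\circ$ from $v$.*

For even $d$, this covers every starting vector that has a unique nearest neighbor among the six vectors $\pm v_i$.

*Proof.* By symmetry it is enough to treat $v_1$. A vector at signed angle $\theta$ from $v_1$, with $|\theta|\le30^\circ$, is a positive multiple of

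$$x=v_1+\frac t3(v_3-v_2),\qquad t=\sqrt3\tan\theta\in[-1,1].$$

The inner products of $x$ with $v_1,v_2,v_3$ are $1,-a,-b$, where $a=\frac{1+t}2$ and $b=\frac{1-t}2$. Put

$$P=a^m+b^m,\qquad S=\sum_{j=1}^{m-1}a^jb^{m-j}.$$

Since $v_2+v_3=-v_1$,

$$2F(x)=2v_1-2\sigma(a^mv_2+b^mv_3)=(2+\sigma P)\,v_1+\sigma(a^m-b^m)(v_3-v_2).$$

Here $2+\sigma P>0$ because $P\le a+b=1$, and

$$a^m-b^m=(a-b)(a+b)\sum_{j=0}^{m-1}a^jb^{m-1-j}=t\,(P+2S).$$

So one step of the power method is

$$t\longmapsto\sigma K(t)\,t,\qquad K(t)=\frac{3P+6S}{2+\sigma P}>0. \tag{2.1}$$

In particular, $v_1$ is an eigenvector.

As $m\ge4$, we have $\binom mj\ge4$ for $0<j<m$. Hence

$$1=(a+b)^m\ge P+4S,\qquad\text{and so}\qquad K(t)\le\frac{3P+6S}{(2+\sigma)P+8S}. \tag{2.2}$$

For even $d$, the last fraction is less than $1$ whenever $S>0$, that is, whenever $|t|<1$. For odd $d$, it is less than $1$ whenever $S>P$. This holds near $t=0$, since at $t=0$ all the monomials are equal, and $S$ has at least three of them while $P$ has two.

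By continuity, $K$ has a maximum $q<1$ on $[-r,r]$, for some $r>0$ if $d$ is odd and for every $0<r<1$ if $d$ is even. Iterates starting in this interval stay in it and satisfy $|t_k|\le q^k|t_0|$. The corresponding unit vectors therefore converge to $v_1$. $\square$

### 2.3 Consequences of the proof

**Corollary 2.2.** *Let $d\ge5$. The robust eigenvectors of $T$ are exactly $v_1,v_2,v_3$ if $d$ is odd, and exactly $\pm v_1,\pm v_2,\pm v_3$ if $d$ is even.*

*Proof.* Let $x$ be robust. After relabeling, one of $\pm x$ has a coordinate $t\in[-1,1]$, and (2.1) gives $t=0$ or $\sigma K(t)=1$. The second alternative is impossible for odd $d$. For even $d$ it forces $|t|=1$, and then $x$ is a limit of points attracted to $\pm v_1\neq x$, contrary to robustness. Thus $x=\pm v_1$. Finally, $\varphi(-v_1)=v_1$ when $d$ is odd. $\square$

For odd $d$, the argument of [3] gives convergence for $0.3\le a\le0.7$, which is $|t|\le\frac25$. We recover this range and determine how far it extends.

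**Corollary 2.3.** *Let $d\ge5$ be odd. The equation $K(\tau)=1$ has exactly one solution in $(0,1)$, and $\tau>\frac25$. The power method converges to $v_1$ for $|t|<\tau$, while $t=\pm\tau$ is a cycle of length two.*

*Proof.* Both

$$P=\frac{(1+t)^m+(1-t)^m}{2^m}\qquad\text{and}\qquad P+2S=\frac{(1+t)^m-(1-t)^m}{2^m\,t}$$

are nonconstant polynomials in $t^2$ with nonnegative coefficients. So $K=3(P+2S)/(2-P)$ is even and increases strictly on $[0,1]$, from $K(0)<1$ to $K(1)=3$. By (2.1), this proves everything except the bound on $\tau$.

The inequality $K(\frac25)<1$ reads $8.5\,(0.7)^m-6.5\,(0.3)^m<2$. The left side equals $1.9882$ for $m=4$, and is less than $8.5\,(0.7)^6<2$ for $m\ge6$. $\square$

**Remark 2.4.** The hypothesis $d\ge5$ cannot be weakened to $d\ge4$. For $d=4$ the binomial theorem gives $1=P+3S$, so $K\equiv1$ and every direction is fixed. For $d\ge5$ the asymptotic rate of convergence is $K(0)=3m/(2^m+\sigma)$, which agrees with the spectral radius found in [7].

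## 3 The frame in higher dimensions

**Definition 3.1.** Unit vectors $v_1,\dots,v_{n+1}\in\mathbb R^n$ with pairwise inner products $-\frac1n$ form a *Mercedes-Benz frame*, also called a *regular simplex frame*.

Put $c=\frac{n+1}n$, and call $y_i=\langle x,v_i\rangle$ the *coordinates* of $x$. The Gram matrix shows that $\sum v_i=0$ and $\sum v_iv_i^{\top}=cI$. Thus $x\mapsto y$ is a bijection onto the hyperplane $\sum y_i=0$, and it multiplies inner products by $c$. For $T=\sum v_i^{\otimes d}$ and $i\ne j$ we have

$$\langle F(x),v_i-v_j\rangle=c\,(y_i^m-y_j^m)=c\,H(y_i,y_j)\,(y_i-y_j), \tag{3.1}$$

where $H(a,b)=\sum_{k=0}^{m-1}a^kb^{m-1-k}$.

In the next theorem, robustness of the $v_i$ was announced in [3] and proved in [5]. The converse was conjectured in [5] and established in [7], using the classification of local maxima in [6]. We follow [2, 6] in viewing the coordinates of an eigenvector as roots of one polynomial, and [6, 7] in using a second-order test. Our shortcut is to apply that test in a single direction, where Rolle's theorem determines the sign.

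**Theorem 3.2.** *Let $n\ge2$, $d\ge3$ and $n+d\ge7$, and let $v_1,\dots,v_{n+1}$ be a Mercedes-Benz frame in $\mathbb R^n$. The robust eigenvectors of $T=\sum v_i^{\otimes d}$ are exactly the $v_i$ if $d$ is odd, and exactly the $\pm v_i$ if $d$ is even.*

*Proof.* By Section 2 we may assume $n\ge3$.

*The frame vectors are robust.* We have $F(v_1)=(1+\sigma n^{-m})v_1$. Near $v_1$, rescale the iterates so that $y_1=1$. Then $\max_{i,j\ge2}|y_i-y_j|$ is a norm of the error $x-v_1\in v_1^\perp$. By (3.1), one step multiplies $y_i-y_j$ by $cH(y_i,y_j)/\langle F(x),v_1\rangle$. At $x=v_1$ this factor has absolute value

$$\frac{(n+1)m}{n^m+\sigma}\le\frac{(n+1)m}{n^m-n^{m-2}}=\frac m{(n-1)n^{m-2}}<1,$$

because either $m=2$ and $n\ge4$, or $m,n\ge3$. By continuity, all sufficiently small errors decrease geometrically. So $v_1$ is robust, and likewise every $v_i$. The vector $-v_i$ is robust for even $d$, and is mapped to $v_i$ for odd $d$.

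Conversely, let $x$ be robust, with eigenvalue $\lambda>0$. By (3.1), its coordinates are all roots of

$$g(s)=s^m-\frac\lambda c\,s-\beta$$

for some constant $\beta$. They are not all equal, since their sum is zero and $x\neq0$. The derivative $g'$ has one real zero for odd $d$ and two for even $d$. Hence the coordinates take two or three values.

*A value at which $g'>0$ occurs only once.* Suppose that $y_i=y_j$ and $g'(y_i)>0$, with $i\ne j$. Let $\ell(w)=\langle w,v_i-v_j\rangle$. By (3.1), near $x$ the map $\varphi$ multiplies $\ell$ by a factor close to $cmy_i^{m-1}/\lambda>1$. Along an orbit converging to $x$, the numbers $|\ell|$ are therefore eventually nondecreasing. They tend to $\ell(x)=0$, so they eventually vanish.

A ball around $x$ is thus covered by the zero sets of the polynomials $\ell\circ F^k$, $k\ge0$, where $F^k$ is the $k$-th iterate. None of these polynomials vanishes at $v_i$, so each zero set has measure zero. This is a contradiction.

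*Two values.* The integral of $g'$ between the two values is zero. Since $g'$ is nonconstant and either increasing or convex, it is positive at one of them. That value occurs once, say as $y_1$. The remaining coordinates are equal, so $x=\pm v_1$, as required.

*Three values.* Call them $s_1>s_2>s_3$. Now $d$ is even, and the two zeros of $g'$ separate these values, so $g'(s_1),g'(s_3)>0>g'(s_2)$. The values therefore occur $(n_1,n_2,n_3)=(1,n-1,1)$ times.

The function $f(w)=\sum\langle w,v_i\rangle^d$ is convex, with gradient $d\,F(w)$. As observed by Kofidis and Regalia [4], for unit $w$ this gives

$$f(\varphi(w))\ge f(w)+d\,\langle F(w),\varphi(w)-w\rangle\ge f(w).$$

So the robust vector $x$ is a local maximum of $f$ on the unit sphere.

Let $\omega(s)=(s-s_1)(s-s_2)(s-s_3)$, and set $z_i=1/(n_k\omega'(s_k))$ when $y_i=s_k$. The identities $\sum_k1/\omega'(s_k)=\sum_ks_k/\omega'(s_k)=0$ show that the $z_i$ are the coordinates of a nonzero vector $u\perp x$. The second derivative of $f$ at $x$, along the unit-speed great circle in direction $u$, is $d/\|u\|^2$ times

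$$m\sum_iy_i^{m-1}z_i^2-\lambda\|u\|^2=\sum_{k=1}^3\frac{g'(s_k)}{n_k\,\omega'(s_k)^2}>\sum_{k=1}^3\frac{g'(s_k)}{\omega'(s_k)^2}=:L .$$

The inequality holds because $n_2\ge2$ and $g'(s_2)<0$.

The number $L$ is the coefficient of $s^5$ in the Hermite interpolant

$$p(s)=\sum_{k=1}^3\frac{g'(s_k)}{\omega'(s_k)^2}\cdot\frac{\omega(s)^2}{s-s_k}.$$

Both $g-p$ and its derivative vanish at $s_1,s_2,s_3$. By Rolle's theorem, $120L=g^{(5)}(\xi)$ for some real $\xi$, and $g^{(5)}\ge0$ because $m$ is odd. The second derivative of $f$ is therefore positive, which is impossible at a local maximum. So three values cannot occur. $\square$
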